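\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jc}{J_{\mathrm{cen}}}
\newcommand{\Jd}{J_{\mathrm{dec}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{Near-optimal frequency control without communication in heterogeneous power networks with separated modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverters regulate frequency using measurements that are local, noisy and delayed. We ask how far this leaves them from the least frequency variance that any controller could achieve with all the measurements. The setting is a linearized lossless swing network with heterogeneous buses, white noise, known delays and no penalty on control effort. When the natural frequencies are separated by a sufficiently large gap $\Delta$, we express the optimum through one scalar equation per mode and attain it with linear controllers that do not communicate, both up to a relative error $O(1/\Delta)$. The constant depends on the range of the bus parameters, but not on size, topology or delays. For a fixed network with distinct natural frequencies whose lines are uniformly stiffened, we find the exact first order term of the remaining loss over all nonlinear time-varying decentralized policies. Linear time-invariant controllers attain it. Two further results need no gap. On any network, we bound the loss of controllers that keep every bus passive in terms of modal overlap and mean delay. On delay-free lattices with independent random per-unit parameters and continuously distributed susceptances, in every dimension, the expected loss per bus vanishes as first the size and then the stiffness tend to infinity.
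\end{abstract}

\section{Introduction}

An inverter can be programmed to respond to frequency in almost any way, but it sees only a noisy and delayed measurement of its own bus. Jiang, Pates and Mallada~\cite{JPM17} studied the resulting tradeoffs for iDroop, the first order controller of~\cite{M16}. For identical buses they computed the frequency variance and found the best tuning. They also showed that this tuning can tolerate very little delay. Their variance analysis was later extended to buses that are scaled copies of one another~\cite{JPM21}, and stability with heterogeneous buses and delays was treated in~\cite{PM19}. These works leave two questions open. What is the best tradeoff that \emph{any} controller can achieve on a heterogeneous network? How much of it is lost because inverters do not communicate?

The second question is a stochastic control problem with nonclassical information. Controllers can signal to each other through the plant, so linear policies can be suboptimal~\cite{W68}, even by an unbounded factor~\cite{PS13}. General near-optimality results such as~\cite{SLQWA} let each controller observe a neighborhood that grows with the required accuracy. Explicit optimal controllers are known for undamped collocated structures~\cite{Bal93} and lossless networks~\cite{P22}, with matched weights and no delay. Closest to our approach is the literature on lightly damped structures. There, first order modal design and nearly diagonal Riccati solutions are classical~\cite{Aub80,Gaw04}, and local velocity feedback has been observed numerically to compete with centralized control~\cite{EBEF06}. Phase compensation at the modal frequencies is likewise standard for power system stabilizers~\cite{Kun94}. We use these ideas to prove comparisons with all causal policies.

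We keep the model and the cost of~\cite{JPM17}, and allow different parameters and known delays at all buses. If the natural frequencies are separated by a large gap $\Delta$, we obtain a formula for the optimum and local controllers that attain it, up to a relative error $O(1/\Delta)$ that is uniform in size, topology and delays (Theorem~\ref{th:main}). For a fixed network with distinct frequencies and increasingly stiff lines, we compute the first order loss due to decentralization exactly, and show that nonlinear policies cannot reduce it (Theorem~\ref{th:price}). For arbitrary networks we replace the gap by a local measure of modal overlap, at the price of an error proportional to the mean delay. The controllers are then stable on every network (Theorem~\ref{th:passive}). Finally, on large stiff lattices with independent random parameters and no delays, the loss per bus vanishes although there is no gap (Theorem~\ref{th:lattice}).

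The reason is that an inverter excites a mode with the same coefficient with which it observes it. If each gain is proportional to the precision of the local sensor, the network itself forms the weighted sum of measurements that a central estimator would form. The right constant of proportionality differs between modes, and supplying it is the role of the controller dynamics. Our controllers need no communication while they run, but their design uses the modes and the delays. We do not claim robustness to unknown delays.

\section{Preliminaries}

\subsection{Power Network Model}

\subsubsection*{Bus and Network Dynamics}
A connected network of $n\ge2$ buses with susceptance-weighted Laplacian $L$ obeys
\begin{equation}\label{eq:model}
\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+x+K_pw_p,\qquad y=\omega+K_\omega w_\omega .
\end{equation}
Here $x$ is the inverter power, $y$ is the measured frequency, and $w_p,w_\omega$ are independent standard Gaussian white noises. The matrices $M,D,K_p,K_\omega$ are diagonal, with entries $m_i,d_i,k_{p,i},k_{\omega,i}$ in a fixed compact interval $\mathcal I\subset(0,\infty)$. We put $Q=K_p^2$ and $R=K_\omega^2$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathcal I$.

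Hats denote Laplace transforms, $e_i$ is a coordinate vector, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. For functions on the imaginary axis, $\|F\|_2^2=\frac1{2\pi}\int\|F(j\xi)\|_F^2\,d\xi$ and $\|F\|_\infty=\sup_\xi\|F(j\xi)\|$.

\subsubsection*{State-Space Model}
The mode shapes $v_k$ and natural frequencies $0=\varpi_0<\varpi_1\le\dots\le\varpi_{n-1}$ satisfy $Lv_k=\varpi_k^2Mv_k$ and $v_k^TMv_l=\delta_{kl}$. Set $b_0=v_0$ and $z_0=v_0^TM\omega$, and for $k\geq1$ set
\[
\varpi_{-k}=-\varpi_k,\qquad b_{\pm k}=v_k/\sqrt2,\qquad z_{\pm k}=b_k^TM(\omega\pm j\varpi_k\theta).
\]
Let $\Lambda=\diag(\varpi_k)$ and let $B$ have rows $b_k^T$, for $|k|<n$. Then
\[
\dot z=Az+B(x+K_pw_p),\qquad \omega=B^Tz,\qquad A=j\Lambda-BDB^T,
\]
with $B^TB=M^{-1}$ and $|b_k|\asymp1$. The matrix $A$ is Hurwitz, since $A+A^*=-2BDB^T$ and the $b_k$ belonging to one frequency are linearly independent. We write $G(s)=B^T(sI-A)^{-1}B$. The \emph{gap} is
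\[
\Delta=\min_{k\ne l}|\varpi_k-\varpi_l| .
\]
Damping rates are of order one in our convention, so a large gap means that the resonances are narrow compared with their spacing.

\subsection{Performance Measures}

The \emph{record} of inverter $i$ at time $t$ is $(y_i(r))_{r\le t-\tau_i}$, where $\tau_i\ge0$ is known. The network is in its uncontrolled steady state until control begins at $t=0$. Both \eqref{eq:model} and the records are read in integrated form, because even droop control feeds white noise into $x$.

A \emph{policy} gives $X(t)=\int_0^tx$, with continuous paths, as a measurable functional of the records at time $t$. We require the loop to be well posed: $X(t)$ must be measurable with respect to the records that the uncontrolled network would have produced by time $t$. This holds automatically when all delays are positive, and for the linear controllers below. A policy is \emph{decentralized} if $X_i$ depends only on record $i$. The cost is
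\[
J=\limsup_{t\to\infty}\frac1t\int_0^t\E|\omega(r)|^2dr .
\]
Its infima over all policies and over decentralized policies are $\Jc\le\Jd$.

A \emph{local controller} is a decentralized policy $\hat x=-C\hat y$ with $C=\diag(C_i)$, $C_i=c_i(s)e^{-s\tau_i}$, and $c_i$ causal and stable. It is stabilizing if $(I+GC)^{-1}\in H_\infty$. Its cost $J(C)$ is then the squared $H_2$ norm used in~\cite{JPM17}.

\section{Optimal Tradeoff Between Noise, Disturbances and Delays}

We first reduce $\Jc$ to scalar problems, one for each mode. We then assemble their solutions into local controllers.

\subsection{Centralized Performance}

Let $u\ge0$ denote the age of a measurement. Put $S(u)=\diag(k_{\omega,i}^{-2}1_{u\ge\tau_i})$ and $\bar\tau=\max_i\tau_i$, and define
\begin{equation}\label{eq:ric}
-P'=AP+PA^*+BQB^T-PBSB^TP,\qquad N'=N(A-PBSB^T),\qquad K=NPBS .
\end{equation}
Here $N(0)=I$, and $P(u)$ is the constant stabilizing solution for $u\ge\bar\tau$. The first part of the next lemma is the usual minimum variance argument~\cite{Ast70}.

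\begin{lemma}\label{lem:est}
Under any policy, the conditional mean of $\omega(t)$ given all records at time $t$ is
\begin{equation}\label{eq:est}
\bar\omega(t)=\int_{-\infty}^tB^TK(t-r)y(r)\,dr+\int_0^tB^TN(t-r)B\,dX(r).
\end{equation}
Moreover, $\Jc=\tr(B^TP(0)B)$ and $J-\Jc=\limsup_{t}\frac1t\int_0^t\E|\bar\omega|^2$. For a local controller let $\cE=B^T(\hat K-\hat NBC)$. If $\|\cE\|_\infty<1$, then $C$ is stabilizing and
\begin{equation}\label{eq:cert}
\sqrt{J(C)-\Jc}\le\frac{\|\cE K_\omega\|_2+\|\cE\|_\infty\sqrt{\Jc}}{1-\|\cE\|_\infty}.
\end{equation}
\end{lemma}

\begin{proof}
By well-posedness and linearity, the controlled and uncontrolled records determine each other. Hence the Kalman--Bucy filter~\cite{KS72} applies, with sensor $i$ switched off at time $t-\tau_i$. Its error covariance at time $t-u$ is $P(u)$, and its transition matrix from $t-u$ to $t$ is $N(u)$. This gives \eqref{eq:est} and $\E|\omega|^2=\tr(B^TP(0)B)+\E|\bar\omega|^2$.

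Since $B^TB$ is invertible, the requirement $\bar\omega(t)=e^{-t}\bar\omega(0)$ is a Volterra equation of the second kind for $X$, in terms of either set of records. It therefore defines a policy, whose cost is $\tr(B^TP(0)B)$.

From $N'=NA-KB^T$ we get $B^T\hat NB=(I-B^T\hat K)G$, and so $I-\cE=(I-B^T\hat K)(I+GC)$. Thus $(I+GC)^{-1}=(I-\cE)^{-1}(I-B^T\hat K)\in H_\infty$. In steady state,
\[
\bar\omega=\cE y=\cE\bar\omega+\cE(\omega-\bar\omega)+\cE K_\omega w_\omega .
\]
The triangle inequality for root mean squares gives \eqref{eq:cert}.
\end{proof}

The damping, disturbance intensity and measurement precision of mode $k$ are
\[
a_k=b_k^TDb_k,\qquad q_k=b_k^TQb_k,\qquad \sigma_k(u)=b_k^TS(u)b_k .
\]
Define $p_k$ and $\psi_k$ by
\begin{equation}\label{eq:scalar}
-p_k'=q_k-2a_kp_k-\sigma_kp_k^2,\qquad \psi_k'=-(a_k+\sigma_kp_k)\psi_k,\qquad\psi_k(0)=1,
\end{equation}
where for $u\ge\bar\tau$ the function $p_k$ equals the positive equilibrium
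\begin{equation}\label{eq:T}
T_k=\frac{-a_k+\sqrt{a_k^2+q_k\,b_k^TR^{-1}b_k}}{b_k^TR^{-1}b_k}\asymp1 .
\end{equation}
Put $P^0=\diag(p_k)$, $N^0(u)=\diag(\psi_k(u)e^{j\varpi_ku})$ and $a=\min_ka_k\asymp1$.

We will use the mean value theorem of Montgomery and Vaughan~\cite{MV74}: for frequencies separated by $\Delta$ and any bounded interval $I$,
\begin{equation}\label{eq:MV}
\Big|\int_I\Big|\sum_k\alpha_ke^{j\varpi_ku}\Big|^2du-|I|\sum_k|\alpha_k|^2\Big|\le\frac{2\pi}{\Delta}\sum_k|\alpha_k|^2 .
\end{equation}
It makes the following averaging estimate independent of the number of buses and of distinct delays.

\begin{lemma}\label{lem:avg}
If $\Delta$ exceeds a constant depending only on $\mathcal I$, then for all $u\ge0$,
\[
\|P(u)-P^0(u)\|\lesssim\Delta^{-1},\qquad \|N(u)-N^0(u)\|\lesssim\Delta^{-1}e^{-au/2}.
\]
\end{lemma}

\begin{proof}
For $W\in\{D,Q,S\}$ let $\tilde W(u)=e^{j\Lambda u}BWB^Te^{-j\Lambda u}$, and let $W^0$ be its diagonal part. For a unit vector $\alpha$,
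\[
\alpha^*\tilde W\alpha=\sum_iW_{ii}\Big|\sum_kb_{ki}\alpha_ke^{-j\varpi_ku}\Big|^2 .
\]
Each $W_{ii}$ is a constant times the indicator of an interval. Apply \eqref{eq:MV} to each $i$ and use $\sum_{i,k}b_{ki}^2|\alpha_k|^2\lesssim1$. Since the matrices are Hermitian, this gives
\begin{equation}\label{eq:osc}
\Big\|\int_I(\tilde W-W^0)\,du\Big\|\lesssim\Delta^{-1}\quad\text{for every bounded interval }I .
\end{equation}

First solve the equations for $P$ and $P^0$ on $[0,u_0]$ with zero values at $u_0$. By comparison with the uncontrolled covariance, both solutions lie between $0$ and $\max_i(k_{p,i}^2/2d_i)I$. The matrix $\tilde P=e^{j\Lambda u}Pe^{-j\Lambda u}$ satisfies
\[
-\tilde P'=\tilde Q-\tilde D\tilde P-\tilde P\tilde D-\tilde P\tilde S\tilde P,
\]
so $\|\tilde P'\|\lesssim1$. Let $E=\tilde P-P^0$ and $\Psi(u,r)=\exp(-\int_u^r(D^0+P^0S^0))$. Subtracting the two equations gives
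\[
E(u)=\int_u^{u_0}\Psi(u,r)\,(\Xi-ES^0E)(r)\,\Psi(u,r)\,dr,
\]
where $\Xi$ is a sum of four terms $\pm F_1(\tilde W-W^0)F_2$ with $F_1,F_2\in\{I,\tilde P\}$. Both $\Psi$ and its first derivatives are $O(e^{-a(r-u)})$. Integration by parts and \eqref{eq:osc} therefore show that $\epsilon(u)=\sup_{[u,u_0]}\|E\|$ satisfies $\epsilon\lesssim\Delta^{-1}+\epsilon^2$. As $\epsilon$ is continuous and $\epsilon(u_0)=0$, we get $\epsilon\lesssim\Delta^{-1}$ for large $\Delta$. When $u_0\to\infty$, the solutions converge to those in \eqref{eq:ric} and \eqref{eq:scalar}. This proves the first bound.

Next, $\tilde N=Ne^{-j\Lambda u}$ satisfies $\tilde N'=-\tilde N(\tilde D+\tilde P\tilde S)$. Hence
\[
\tilde N(u)-\Psi(0,u)=-\int_0^u\tilde N\big[(\tilde D-D^0)+P^0(\tilde S-S^0)+E\tilde S\big](r)\,\Psi(r,u)\,dr .
\]
Integrating by parts again, with $\|\tilde N'\|\lesssim\|\tilde N\|$, gives
\[
\|\tilde N(u)-\Psi(0,u)\|\lesssim\Delta^{-1}\Big(\|\tilde N(u)\|+\int_0^ue^{-a(u-r)}\|\tilde N(r)\|\,dr\Big).
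\]
Multiply by $e^{au/2}$ and take the supremum over $[0,u_0]$. For large $\Delta$ this yields $\|\tilde N(u)\|\le2e^{-au/2}$, and substituting back gives the second bound.
\end{proof}

\subsection{Performance of Local Controllers}

We need filters with prescribed values at the natural frequencies.

\begin{lemma}\label{lem:interp}
Let $\mathcal W=-\mathcal W$ be a finite set of reals with mutual distances at least $w$. Let $\zeta(-\varpi)=\overline{\zeta(\varpi)}$ and $|\zeta(\varpi)|\le\zeta_{\max}$ on $\mathcal W$, and let $0<\epsilon\le1$. There is a stable real rational $f$ with $f(j\varpi)=\zeta(\varpi)$ on $\mathcal W$ and
\[
\|f\|_\infty\le(1+\epsilon)\zeta_{\max},\qquad \|f'\|_\infty\le\frac{24\,\zeta_{\max}}{w\sqrt\epsilon},\qquad |f(j\xi)|\le\zeta_{\max}\sum_{\varpi\in\mathcal W}\frac{w^2}{(\xi-\varpi)^2}.
\]
\end{lemma}

\begin{proof}
Take $f(s)=\sum_\varpi\alpha_\varpi\beta^2/(s-j\varpi+\beta)^2$ with $\beta=w\sqrt\epsilon/6$. At $s=j\xi$, the basis function nearest to $\xi$ has modulus at most one. The moduli of the others sum to at most $2(\beta/w)^2\sum_{r\ge0}(r+\frac12)^{-2}\le\epsilon/3$. The interpolation matrix is therefore within $\epsilon/3$ of the identity in the $\ell_\infty$ operator norm. The unique solution is conjugate symmetric, and $|\alpha_\varpi|\le\zeta_{\max}/(1-\epsilon/3)$. The bounds follow, since differentiation multiplies the modulus of each term by at most $2/\beta$.
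\end{proof}

The filter that mode $k$ requires of inverter $i$ is built from $\varphi_{ki}(u)=k_{\omega,i}^{-2}(p_k\psi_k)(u+\tau_i)$. Define
\[
c_{ki}=\hat\varphi_{ki}/\hat\psi_k,\qquad \nu_{ki}=\varphi_{ki}(0),\qquad \zeta_{ki}=\nu_{ki}e^{j\varpi_k\tau_i}.
\]
Our local controllers are
\begin{equation}\label{eq:ctrl}
c_i(s)=f_i(s)+\sum_kr_{ki}(s-j\varpi_k),\qquad r_{ki}(s)=e^{j\varpi_k\tau_i}\big(c_{ki}(s)-\nu_{ki}\big)\frac{\Delta}{s+\Delta},
\end{equation}
where $f_i$ is stable, proper and real rational, and $f_i(j\varpi_k)=\zeta_{ki}$ whenever $b_{ki}\neq0$. Their performance is governed by the vector functions
\[
\cD_if_i(s)=\sum_kb_kb_{ki}\frac{\zeta_{ki}-f_i(s)}{s-j\varpi_k}.
\]

\begin{lemma}\label{lem:perf}
Suppose $\|f_i\|_\infty+\Delta\|f_i'\|_\infty\le\Upsilon$ for all $i$. For large $\Delta$, \eqref{eq:ctrl} is a stabilizing local controller, $\|\cD_if_i\|_2^2\lesssim\Delta^{-1}$, and
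\[
\sqrt{J(C)-\Jc}\le\Big(\sum_ik_{\omega,i}^2\|\cD_if_i\|_2^2\Big)^{1/2}+O\Big(\frac{\sqrt n}{\Delta}\Big).
\]
The threshold on $\Delta$ and the constants depend only on $\mathcal I$ and $\Upsilon$.
\end{lemma}

\begin{proof}
Let $t_k=\sigma_kp_k\psi_k\ge0$. Then $(s+a_k)\hat\psi_k=1-\hat t_k$, and $1-\int t_k=a_k\int\psi_k\gtrsim1$. Also $(p_k\psi_k)'=(a_kp_k-q_k)\psi_k$, and $\sigma_k$ is monotone. Hence $t_k$, $\varphi_{ki}$ and $\varphi_{ki}'$ have $L_1$ norms and total variations $O(1)$, and their transforms are $O(1/(1+|s|))$ for $\operatorname{Re}s\ge0$. It follows that $c_{ki}=(s+a_k)\hat\varphi_{ki}/(1-\hat t_k)$ is stable and
\begin{equation}\label{eq:decay}
|\hat\psi_k(s)|+|s\hat\psi_k(s)-1|+|c_{ki}(s)-\nu_{ki}|\lesssim\frac1{1+|s|}.
\end{equation}
The terms $\pm k$ in \eqref{eq:ctrl} are conjugate, so $c_i$ is real.

Fix $s=j\xi$, put $\rho_k=|\xi-\varpi_k|$, and let $l$ minimize $\rho_l$. The terms of the sum in \eqref{eq:ctrl} other than the $l$th have total modulus $\lesssim\sum_{k\ne l}\Delta/\rho_k^2\lesssim1/\Delta$. In particular $\|C\|_\infty\lesssim1$. By Lemma~\ref{lem:avg}, replacing $N,P$ by $N^0,P^0$ therefore changes $\cE$ by $O(1/\Delta)$ in $\|\cdot\|_\infty$ and by $O(\sqrt n/\Delta)$ in $\|\cdot\|_2$. After this replacement, entry $(k,i)$ of $\hat K-\hat NBC$ is
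\[
b_{ki}e^{-s\tau_i}\,\hat\psi_k(s-j\varpi_k)\big[e^{j\varpi_k\tau_i}c_{ki}(s-j\varpi_k)-c_i(s)\big].
\]
By \eqref{eq:decay}, $(c_{ki}(s)-\nu_{ki})s/(s+\Delta)=O(1/\Delta)$. So the bracket equals
\[
\zeta_{ki}-f_i(s)+O(1/\Delta)+1_{k\ne l}\,O(1/(1+\rho_l)).
\]
If $b_{ki}\ne0$, then $|\zeta_{ki}-f_i(s)|/\rho_k\lesssim1/(\Delta+\rho_k)$. Using \eqref{eq:decay} once more, the entry becomes
\[
b_{ki}e^{-s\tau_i}\Big[\frac{\zeta_{ki}-f_i(s)}{s-j\varpi_k}+O(\epsilon_k(\xi))\Big],\qquad
\epsilon_k=\frac1{\Delta(1+\rho_k)}+\frac{1_{k\ne l}}{\rho_k(1+\rho_l)} .
\]
Separation gives $\sum_k(\epsilon_k^2+(\Delta+\rho_k)^{-2})\lesssim\Delta^{-2}$. Since $\rho_k\ge|\varpi_k-\varpi_l|/2$, it also gives
\[
\int\epsilon_k^2\,d\xi\lesssim\Delta^{-2}+\sum_{l'\ne k}|\varpi_k-\varpi_{l'}|^{-2}\lesssim\Delta^{-2}.
\]
Summing the squares of the entries, with $\sum_ib_{ki}^2\lesssim1$ and $\|B\|\lesssim1$, we obtain
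\[
\|\cE\|_\infty\lesssim\Delta^{-1},\qquad \|\cE K_\omega\|_2=\Big(\sum_ik_{\omega,i}^2\|\cD_if_i\|_2^2\Big)^{1/2}+O(\sqrt n/\Delta).
\]
Likewise $\|\cD_if_i\|_2^2\lesssim\sum_kb_{ki}^2\int(\Delta+\rho_k)^{-2}d\xi\lesssim\Delta^{-1}$. Since $\Jc\lesssim n$, Lemma~\ref{lem:est} completes the proof.
\end{proof}

These lemmas combine to give our first main result.

\begin{theorem}[Optimal tradeoff]\label{th:main}
There are constants $\Delta_0$ and $\kappa_0$, depending only on $\mathcal I$, with the following property. Take any network with gap $\Delta\ge\Delta_0$ and any delays $\tau_i\geq 0$, and let
\[
J_\star=\sum_{|k|<n}|b_k|^2p_k(0).
\]
Then the local controller \eqref{eq:ctrl}, with $f_i$ from Lemma~\ref{lem:interp} for $w=\Delta$ and $\epsilon=1$, is stabilizing and
\[
\Big(1-\frac{\kappa_0}\Delta\Big)J_\star\le\Jc\le\Jd\le J(C)\le\Big(1+\frac{\kappa_0}\Delta\Big)J_\star .
\]
\end{theorem}

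\begin{proof}
Lemmas~\ref{lem:est} and~\ref{lem:avg} give $|\Jc-J_\star|\lesssim n/\Delta$. Lemmas~\ref{lem:interp} and~\ref{lem:perf} give stability and $J(C)-\Jc\lesssim n/\Delta$. Finally, $\sigma_k(u)\le\sigma_k(\bar\tau)$ implies $p_k(0)\ge T_k$, so $J_\star\gtrsim n$.
\end{proof}

Two cases show what Theorem~\ref{th:main} prescribes. Without delays, $p_k\equiv T_k$ and $r_{ki}=0$, and the design rule is
\[
c_i(j\varpi_k)=T_k/k_{\omega,i}^2 .
\]
All inverters use one common filter, scaled by the precision of their sensors. For identical buses $T_k=k_\omega^2\nu^*$, where $\nu^*=-d+\sqrt{d^2+k_p^2/k_\omega^2}$ is the optimal gain of~\cite{JPM17}. With a common delay $\tau$,
\[
p_k(0)=e^{-2a_k\tau}\,T_k+(1-e^{-2a_k\tau})\frac{q_k}{2a_k}.
\]
Each mode moves from its delay-free optimum to its uncontrolled variance on the scale of its damping time. In contrast, \cite[Theorem~3]{JPM17} shows that for identical buses with $\nu^*>d$, the delay robustness of the gain $\nu^*$ is at most $\pi/\varpi_{n-1}$. Thus, when the modes are separated, a known delay can span many oscillation periods and still cost little.

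\section{The Exact Value of Communication}

We now fix the buses and a Laplacian $L^\circ$, put $L=\Omega^2L^\circ$, and let $\Omega\to\infty$. Then $\Lambda=\Omega\Lambda^\circ$ and $B$ is unchanged. We assume that the natural frequencies are distinct, so that $\Delta$ is proportional to $\Omega$. In this section constants may depend on the fixed network.

\subsection{Distinct Modes and a Single-Inverter Problem}

The assumption holds for almost all susceptances. Results of this type are known for finite graphs~\cite{PPP18} and for the Anderson model~\cite{Sim94}. We prove a version that also covers Section~\ref{ssec:lattice}.

\begin{lemma}\label{lem:simple}
On a finite connected graph or on $\mathbb Z^p$, fix the inertias and let the susceptances be independent, positive, uniformly bounded and atomless. Then almost surely all eigenvalues of $M^{-1/2}LM^{-1/2}$ on $\ell_2$ are simple.
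\end{lemma}

\begin{proof}
The operator is $\sum_\ell\eta_\ell\alpha_\ell\alpha_\ell^T$, where the line $\ell=\{i,i'\}$ has susceptance $\eta_\ell$ and $\alpha_\ell=M^{-1/2}(e_i-e_{i'})$. By connectivity, an eigenspace of dimension at least two is not orthogonal to every $\alpha_\ell$.

Fix $\ell$ and all susceptances other than $\eta_\ell$. Suppose that $\lambda$ has such an eigenspace, not orthogonal to $\alpha_\ell$. It contains a nonzero vector orthogonal to $\alpha_\ell$, so $\lambda$ belongs to the countable set of eigenvalues at $\eta_\ell=0$. If $v,v'$ are eigenvectors for the same $\lambda$ at the values $\eta_\ell,\eta_\ell'$, then $(\eta_\ell-\eta_\ell')(\alpha_\ell^Tv)(\alpha_\ell^Tv')=0$. Each $\lambda$ therefore accounts for at most one value of $\eta_\ell$. The exceptional values are countable and have probability zero.
\end{proof}

Consider the undamped and noiseless network $\dot z=j\Lambda^\circ z+Be_ix_i$, driven by inverter $i$ alone from the state $z_k(0)=b_{ki}\zeta_{ki}$. In terms of the cumulative input $X_i$, its frequency is $\phi_i+\cG_iX_i$, where
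\[
\phi_i(t)=\sum_kb_kb_{ki}\zeta_{ki}e^{j\varpi_k^\circ t},\qquad \cG_iX_i=g_i(0)X_i+g_i'*X_i,\qquad g_i(t)=B^Te^{j\Lambda^\circ t}Be_i .
\]
Write $\zeta_i=(\zeta_{ki})_k$ and let
\[
V_i(h)=\min_{X_i\in L_2[0,h]}\int_0^h|\phi_i+\cG_iX_i|^2dt .
\]

\begin{lemma}\label{lem:lq}
As $h\to\infty$, $V_i(h)$ increases to a finite quadratic form $\Gamma_i(\zeta_i)$. It vanishes if and only if the $\zeta_{ki}$ with $b_{ki}\neq0$ are all equal. There is a stable proper real rational $f_i^\circ$, depending real-linearly on $\zeta_i$, such that $f_i(s)=f_i^\circ(s/\Omega)$ satisfies the conditions after \eqref{eq:ctrl} and $\|\cD_if_i\|_2^2=\Gamma_i(\zeta_i)/\Omega$.
\end{lemma}

\begin{proof}
Since $g_i(0)=e_i/m_i$, the $i$th component of $\cG_i$ is an invertible Volterra operator. We may thus use $\omega_i$ as the input. This gives an ordinary linear quadratic regulator with state $(\theta_l-\theta_i,\omega_l)_{l\ne i}$ and running cost $\omega_i^2+\sum_{l\ne i}\omega_l^2$. It is observable, because deleting row and column $i$ of $L^\circ$ leaves a nonsingular matrix. Its initial state lies in the controllable subspace, because the frequencies are distinct and $z_k(0)=0$ whenever $b_{ki}=0$.

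Regulator theory on that subspace~\cite{KS72} shows that $V_i(h)$ increases to a positive definite quadratic form in the initial state, attained by a stabilizing linear feedback. That state is zero exactly when $z(0)$ is a multiple of $Be_i$. By the equation of bus $i$, the optimal $x_i$ is an impulse plus the output of a stable finite-dimensional system. Let $f_i^\circ=-\hat x_i$. The optimal frequency has transform $\sum_kb_kb_{ki}(\zeta_{ki}-f_i^\circ(s))/(s-j\varpi_k^\circ)$. It is stable, which forces the interpolation conditions. Rescaling $s$ gives the norm.
\end{proof}

\subsection{Comparison with All Decentralized Policies}

\begin{theorem}[Value of communication]\label{th:price}
Fix a network with distinct natural frequencies, and let the delays depend on $\Omega$ in any way. As $\Omega\to\infty$,
\begin{equation}\label{eq:price}
\Jd=\Jc+\frac1\Omega\sum_{i=1}^nk_{\omega,i}^2\,\Gamma_i(\zeta_i)+o\Big(\frac1\Omega\Big).
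\end{equation}
The linear time-invariant controller \eqref{eq:ctrl}, with $f_i$ from Lemma~\ref{lem:lq}, has cost $\Jd+o(1/\Omega)$. Without delays, the sum is independent of $\Omega$, and it is positive unless all $T_k$ are equal.
\end{theorem}

The lower bound uses a change of measure in the spirit of Witsenhausen's static reduction~\cite{W88}. Over a bounded number of oscillation periods the records are almost independent white noises, which leaves no room for signaling.

\begin{proof}
The $\zeta_i$ are bounded, so Lemmas~\ref{lem:perf} and~\ref{lem:lq} show that $J(C)$ is at most the right side of \eqref{eq:price}. The last statement follows from Lemma~\ref{lem:lq}, since then $\zeta_{ki}=T_k/k_{\omega,i}^2$, and $b_{0i}\ne0$ for all $i$.

For the lower bound, take any sequence $\Omega\to\infty$ along which the $\zeta_i$ converge and $\Omega(\Jd-\Jc)\to\bar\Gamma$. Define $\phi_i,V_i,\Gamma_i$ from the limiting data. It suffices to prove $\bar\Gamma\ge\sum_ik_{\omega,i}^2\Gamma_i$. Choose decentralized policies with $J\le\Jd+\Omega^{-2}$ and fix $h>0$. Below, norms and inner products of signals are those of $L_2[0,h]$, and constants may depend on $h$.

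\emph{Step 1: choice of a time window.} For $t_0\ge0$ and $0\le r\le h$ put $t=t_0+r/\Omega$ and
\[
Z(r)=\sqrt\Omega\,\bar\omega(t),\qquad U_i(r)=\sqrt\Omega\,(X_i(t)-X_i(t_0)),\qquad
\beta_i(r)=\frac{\sqrt\Omega}{k_{\omega,i}}\int_{t_0}^{t}y_i(t'-\tau_i)\,dt' .
\]
Use the filtration generated by the whole of $w_p$ and the past of the delayed measurement noises. In it, $\beta$ is a standard Brownian motion plus an adapted drift of energy
\[
\mathcal H=\sum_ik_{\omega,i}^{-2}\int_{t_0}^{t_0+h/\Omega}\omega_i(t'-\tau_i)^2dt' .
\]
Along $t_0=0,h/\Omega,2h/\Omega,\dots$, the upper long-run average of $\E[\|Z\|^2+\sqrt\Omega\,\mathcal H]$ is at most
\[
h\Omega(J-\Jc)+O(\Omega^{-1/2})=h\bar\Gamma+o(1).
\]
We can therefore fix $t_0$, and a value of all records at $t_0$, such that conditionally $\E\|Z\|^2\le h\bar\Gamma+o(1)$ and $\E\mathcal H\to0$.

The law of a Brownian motion plus an adapted drift has relative entropy with respect to Wiener measure at most half the expected energy of the drift~\cite{Leh13}. By Pinsker's inequality, the conditional law of $\beta$ converges in total variation to Wiener measure $\mathbb P_0$.

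With the past fixed, $U_i$ is a causal functional of $\beta_i$ alone. By \eqref{eq:est},
\begin{equation}\label{eq:Z}
Z=Z_0+\sum_iZ_i,\qquad Z_i=k_{\omega,i}\,\phi_i^\Omega*d\beta_i+\cG_i^\Omega U_i .
\end{equation}
Here $Z_0$ is deterministic, $\phi_i^\Omega(r)=B^TK(\tau_i+r/\Omega)e_i$, and $\cG_i^\Omega$ is defined like $\cG_i$ from the kernel $B^TN(r/\Omega)Be_i$. By Lemma~\ref{lem:avg} and \eqref{eq:ric}, $\phi_i^\Omega\to\phi_i$ uniformly and $\cG_i^\Omega\to\cG_i$ in operator norm. Since $Z$ is a function of $\beta$, for every fixed $\kappa$ we have
\begin{equation}\label{eq:trunc}
\E_0\min(\|Z\|^2,\kappa^2)\le h\bar\Gamma+o(1).
\end{equation}

\emph{Step 2: truncation.} The $U_i$ need not have moments under $\mathbb P_0$. Fix a large $\kappa$. For large $\Omega$, \eqref{eq:trunc} gives $\mathbb P_0(\|Z\|>\kappa)=O(\kappa^{-2})$. The $Z_i$ are independent under $\mathbb P_0$. By Fubini's theorem, each $Z_i$ is therefore within $\kappa$ of some deterministic function, except with probability $O(\kappa^{-2})$. The stochastic integrals in \eqref{eq:Z} have bounded moments of every order, and the $i$th component of $\cG_i^\Omega$ has a uniformly bounded inverse. Hence there are deterministic $\bar U_i$ and a constant $c$ such that the event
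\[
\mathcal A=\{\|Z\|\le\kappa,\ \ \|\phi_i^\Omega*d\beta_i\|\le\kappa\ \text{ and }\ \|U_i-\bar U_i\|<c\kappa\ \text{ for all }i\}
\]
satisfies $\mathbb P_0(\mathcal A^c)=O(\kappa^{-2})$.

Let $\tilde U_i$ equal $U_i-\bar U_i$ until its accumulated norm reaches $c\kappa$, and zero afterwards. It is a bounded causal functional of $\beta_i$. Replace $U_i$ by $\bar U_i+\tilde U_i$ in \eqref{eq:Z} to obtain
\[
\tilde Z=\bar Z+\sum_i\big(k_{\omega,i}\,\phi_i^\Omega*d\beta_i+\cG_i^\Omega\tilde U_i\big),
\]
with $\bar Z$ deterministic and $\tilde Z=Z$ on $\mathcal A$. Evaluating at one point of $\mathcal A$ gives $\|\bar Z\|=O(\kappa)$. Thus $(\E_0\|\tilde Z\|^8)^{1/8}=O(\kappa)$.

\emph{Step 3: a test process.} Let $\varepsilon_{i,r}$ be the component of $\phi_i(\cdot-r)1_{[r,h]}$ orthogonal to $\cG_iL_2[r,h]$. By time invariance, $\|\varepsilon_{i,r}\|^2=V_i(h-r)$. Define the Gaussian signal
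\[
Z^\star=\sum_ik_{\omega,i}\int_0^h\varepsilon_{i,r}\,d\beta_i(r),\qquad \mathcal V=\E_0\|Z^\star\|^2=\sum_ik_{\omega,i}^2\int_0^hV_i(r)\,dr .
\]
The orthogonal projection of $\tilde U_i$ onto Wiener integrals has the form $\int_0^hu_{i,r}\,d\beta_i(r)$. By causality, the deterministic function $u_{i,r}$ is supported in $[r,h]$. Hence
\[
\E_0\langle Z^\star,\cG_i\tilde U_i\rangle=k_{\omega,i}\int_0^h\langle\varepsilon_{i,r},\cG_iu_{i,r}\rangle\,dr=0 .
\]
Since $Z^\star$ has mean zero, the It\^o isometry now gives $\E_0\langle Z^\star,\tilde Z\rangle=\mathcal V+o(1)$. Bound this expectation by Cauchy--Schwarz and \eqref{eq:trunc} on $\mathcal A$, and by H\"older's inequality with exponents $8,8,4/3$ on $\mathcal A^c$. Letting $\Omega\to\infty$ yields
\[
\mathcal V\le\sqrt{\mathcal V\,h\bar\Gamma}+O(\kappa\cdot\kappa^{-3/2}).
\]
Letting $\kappa\to\infty$ gives $\bar\Gamma\ge\mathcal V/h$. By Lemma~\ref{lem:lq}, $\mathcal V/h\to\sum_ik_{\omega,i}^2\Gamma_i$ as $h\to\infty$.
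\end{proof}

Theorem~\ref{th:price} shows that the rate $1/\Delta$ in Theorem~\ref{th:main} cannot be improved. To this order, the nonclassical control problem splits into $n$ single-input regulator problems.

\section{Networks Without a Gap}

In a large grid, different modes will have nearly equal frequencies. We show that this costs little if they involve different buses, or if they average over independent bus parameters.

In this section we scale $\omega,y$ by $M^{1/2}$ and $x$ by $M^{-1/2}$. This replaces $(M,L,D,Q,R,C)$ by
\[
(I,\ M^{-1/2}LM^{-1/2},\ M^{-1}D,\ M^{-1}Q,\ MR,\ M^{-1}C),
\]
and we keep the same symbols. The $T_k$ are unchanged, and the excess cost $\E|\bar\omega|^2$ changes by a bounded factor. The $v_k$, $0\le k<n$, are now orthonormal, and $\mu_{ik}=v_{ki}^2$ is the participation factor of bus $i$ in mode $k$. We write $\Jc^0\le\Jc$ for the centralized optimum without delays.

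\subsection{Performance of Passive Buses}

Let $G_1=(sI+I+L/s)^{-1}$. It acts on a mode of frequency $\varpi\geq0$ as $g_\varpi(s)=1/(s+1+\varpi^2/s)$, and
\begin{equation}\label{eq:g}
|g_\varpi(j\xi)|^2\le\frac1{1+(|\xi|-\varpi)^2},\qquad \int|g_\varpi g_{\varpi'}|^2d\xi\lesssim\frac1{1+(\varpi-\varpi')^2}.
\end{equation}

\begin{lemma}\label{lem:white}
Suppose $\|C\|_\infty\lesssim1$ and $d_i+\operatorname{Re}C_i(s)\gtrsim1$ for $\operatorname{Re}s\ge0$. Then $C$ is stabilizing on every network, and the spectral density $\Phi$ of $y$ satisfies
\begin{equation}\label{eq:white}
J(C)-\Jc^0\lesssim\|\Phi-R\|_2^2 .
\end{equation}
Let $\Theta$ be real symmetric, with $\|\Theta\|\lesssim1$ and $\Theta L=L\Theta$. Put $\Sigma=Q-D\Theta-\Theta D-\Theta R^{-1}\Theta$ and $U=CR-\Theta$. Then at each frequency $\xi\ne0$,
\begin{equation}\label{eq:split}
\|\Phi-R\|_F\lesssim\|G_1\Sigma G_1^*\|_F+\|G_1U\|_F .
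\end{equation}
\end{lemma}

\begin{proof}
The Hermitian part of $Y=sI+L/s+D+C$ is uniformly positive in the right half plane. So $H=Y^{-1}$ is stable, $\|H\|_\infty\lesssim1$, and $(I+GC)^{-1}=I-HC\in H_\infty$. We have
\[
\Phi=HQH^*+(I-HC)R(I-HC)^* .
\]
Since $|\alpha|\le|(I-HC)^*\alpha|+\|C\|\,|H^*\alpha|$ for every vector $\alpha$, it follows that $\Phi\gtrsim I$.

Regard $C$ as a policy for the problem without delays. By Lemma~\ref{lem:est}, $J(C)-\Jc^0=\E|\bar\omega|^2$, where $\bar\omega=\cE y$ for some $\cE\in H_2$. For $u>0$ we have $\E[\omega(t)y(t-u)^T]=\E[y(t)y(t-u)^T]$, which is the inverse transform of $\Phi-R$. Therefore
\[
\|\cE\|_2^2\lesssim\E|\bar\omega|^2=\E[\omega^T\bar\omega]\le\|\cE\|_2\|\Phi-R\|_2,
\]
which proves \eqref{eq:white}.

Next, $H\Theta+\Theta H^*=H(\Theta Y^*+Y\Theta)H^*$. The terms containing $sI+L/s$ cancel on the imaginary axis, because $\Theta$ commutes with $L$. Substituting $CR=\Theta+U$ in $\Phi$ gives
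\[
\Phi-R=H\Sigma H^*+HUR^{-1}U^*H^*-HU-U^*H^* .
\]
Finally, $H=(I+H(I-D-C))G_1$ with a bounded first factor. This proves \eqref{eq:split}.
\end{proof}

These controllers have $J(C)\gtrsim n$, since $\frac1{2\pi}\int\tr(H+H^*)\,d\xi=n$ and $H+H^*\lesssim HH^*$. A small loss per bus is thus also a small relative loss.

Call $\cR\subset\{0,\dots,n-1\}$ \emph{$w$-separated} if $|\varpi_k-\varpi_l|\ge w$ whenever $k\neq l$ and $|k|,|l|\in\cR$. The \emph{modal overlap} is the mean participation that a bus must discard in order to see only separated modes:
\[
\chi(w)=\frac1n\sum_{i=1}^n\ \min_{\cR\ w\text{-separated}}\ \sum_{k\notin\cR}\mu_{ik}.
\]
It vanishes for $w\le\Delta$. It can also be small when $\Delta$ is not large, because different buses may keep different modes.

\begin{theorem}[Passive near-optimal control]\label{th:passive}
For every network, all delays and every $w\ge1$, there is a local controller with $d_i+\operatorname{Re}C_i\gtrsim1$ in the right half plane and
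\[
\frac{J(C)-\Jc^0}{n}\lesssim\chi(w)+\frac1w+\frac1n\sum_i\tau_i .
\]
It remains stabilizing when the same buses, with the same delays, are connected through any other network.
\end{theorem}

\begin{proof}
Let $\cR_i$ attain the minimum for bus $i$, and put $\nu_{ki}^0=T_k/k_{\omega,i}^2\asymp1$. Lemma~\ref{lem:interp}, with $\epsilon$ a small constant, gives $f_i$ with $1-\|f_i\|_\infty\gtrsim1$, $\|f_i'\|_\infty\lesssim1/w$ and
\[
f_i(j\varpi_k)=e^{j\varpi_k\tau_i}\frac{\nu_{ki}^0}{2d_i+\nu_{ki}^0},\qquad|k|\in\cR_i .
\]
As in the scattering treatment of delays~\cite{AS89}, set
\[
C_i=\frac{2d_if_ie^{-s\tau_i}}{1-f_ie^{-s\tau_i}},\qquad\text{so that}\qquad d_i+C_i=d_i\,\frac{1+f_ie^{-s\tau_i}}{1-f_ie^{-s\tau_i}} .
\]
The hypotheses of Lemma~\ref{lem:white} hold. We apply it with $\Theta=\sum_kT_kv_kv_k^T$.

For $k\in\cR_i$ we have $k_{\omega,i}^2C_i(j\varpi_k)=T_k$. Also $\|C_i'\|_\infty\lesssim\tau_i+1/w$. By \eqref{eq:g},
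\[
\|G_1U\|_2^2\lesssim\sum_{i,k}\mu_{ik}\int_0^\infty\frac{|k_{\omega,i}^2C_i(j\xi)-T_k|^2}{1+(\xi-\varpi_k)^2}\,d\xi .
\]
Each integral is $O(1)$. For $k\in\cR_i$ it is $O(\tau_i+1/w)$, since $\int\min(1,c^2t^2)t^{-2}dt=4c$ for $c>0$. The total is $O(n\chi(w)+n/w+\sum_i\tau_i)$.

By \eqref{eq:T}, $v_k^T\Sigma v_k=0$, and so
\[
\|G_1\Sigma G_1^*\|_2^2\lesssim\sum_{k\ne l}\frac{(v_k^T\Sigma v_l)^2}{1+(\varpi_k-\varpi_l)^2}.
\]
Pairs with $|\varpi_k-\varpi_l|\ge w/2$ contribute $O(n/w^2)$. Call the other pairs close. Each $v_k^T\Sigma v_l$ is a combination, with bounded coefficients, of the numbers $v_k^TWv_l$ for $W\in\{Q,D,R^{-1}\}$.

Write $v_k=v_k'+v_k''$, where $v_k'$ keeps the entries $i$ with $k\in\cR_i$. Then $\sum_k|v_k''|^2=n\chi(w)$. For fixed $l$, the vector $v_l'$ and the vectors $v_k'$ with $k$ close to $l$ have pairwise disjoint supports. Since $W$ is diagonal, for close pairs
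\[
v_k^TWv_l=(v_k'')^TWv_l+(v_k')^TWv_l'' .
\]
Apply Bessel's inequality to the first term summed over $l$, and to the second summed over $k$. The close pairs contribute $O(n\chi(w))$, and the result follows.
\end{proof}

\subsection{Random Lattices}\label{ssec:lattice}

Give the lines of $\mathbb Z^p$ i.i.d.\ bounded positive weights $\eta_\ell$ with an atomless law. Give the buses i.i.d.\ inertias and i.i.d.\ per-unit triples, which before scaling are $(d_i/m_i,\,k_{p,i}^2/m_i,\,m_ik_{\omega,i}^2)$. Assume that these three families are independent and that the bus parameters lie in $\mathcal I$. A deterministic triple corresponds to the proportional buses of~\cite{JPM21}.

\begin{theorem}[Random lattices]\label{th:lattice}
Consider the network on a cube of $n$ buses in $\mathbb Z^p$, with susceptances $\Omega^2\eta_\ell$ and no delays. For every $p\ge1$,
\[
\lim_{\Omega\to\infty}\ \limsup_{n\to\infty}\ \frac1n\,\E[\Jd-\Jc]=0,
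\]
where the expectation is over the parameters.
\end{theorem}

The gap tends to zero in the inner limit. The proof treats localized and extended modes separately, and does not need to know which of them occur.

\begin{proof}
Let $L=\Omega^2L^\circ$ be the scaled Laplacian of the infinite lattice. Let $\Pi_{\rm p}$ and $\Pi_{\rm c}$ project onto its point and continuous spectral subspaces. By Lemma~\ref{lem:simple}, its normalized eigenvectors $v_k$, if any, have distinct frequencies $\Omega\varpi_k^\circ$. These are positive, since a nonzero constant is not in $\ell_2$. Define $T_k$ and $\mu_{ik}$ as before. Let $T_{\rm c}>0$ be the number for which the i.i.d.\ diagonal entries of
\[
\Sigma_{\rm c}=Q-2T_{\rm c}D-T_{\rm c}^2R^{-1}
\]
have mean zero. Put $\Theta=\vartheta(\sqrt{L^\circ})$, where $\vartheta(\varpi_k^\circ)=T_k$ and $\vartheta=T_{\rm c}$ elsewhere.

\emph{Step 1: the controller.} Fix $\alpha>0$. At bus $i$, consider the at most $1/\alpha$ modes with $\mu_{ik}\ge\alpha$. If their frequencies $\pm\Omega\varpi_k^\circ$ are separated by $w=\sqrt\Omega$, use Lemma~\ref{lem:interp} to obtain $f_i$ with the values $(T_k-T_{\rm c})/(T_k+T_{\rm c})$ there and $1-\|f_i\|_\infty\gtrsim1$. Otherwise, or if there are no such modes, let $f_i=0$. On every cube use
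\[
C_i=\gamma_i/k_{\omega,i}^2,\qquad\gamma_i=T_{\rm c}\,\frac{1+f_i}{1-f_i}.
\]
Lemma~\ref{lem:white} applies, with constants independent of $n$, $\Omega$ and $\alpha$.

\emph{Step 2: the limit $n\to\infty$.} For bounded random operators that are covariant under translations, put $\|F\|_*^2=\E|Fe_0|^2$. This is the Hilbert--Schmidt norm per unit volume; see~\cite{AW15} for background. Stationarity gives $\|F^*\|_*=\|F\|_*$. Consequently, multiplication on either side by a covariant operator of norm at most $c$ increases $\|\cdot\|_*$ by a factor at most $c$. The proof of \eqref{eq:split} uses only these properties, so \eqref{eq:split} holds on the lattice with $\|\cdot\|_*$.

For fixed $\xi\ne0$, $Y(j\xi)$ is a bounded nearest-neighbor operator with uniformly positive Hermitian part. For small $t>0$, the series $H=t\sum_{r\ge0}(I-tY)^r$ converges uniformly over cubes and parameters. Each of its terms agrees with the lattice term away from the boundary. Also $\|\Phi-R\|\lesssim\|H\|\le c_\Omega/(1+|\xi|)$ with $c_\Omega$ independent of $n$. Dominated convergence and \eqref{eq:white} give
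\begin{equation}\label{eq:inf}
\limsup_{n}\frac1n\E[\Jd-\Jc]\lesssim\int\|G_1U\|_*^2\,d\xi+\int\|G_1\Sigma G_1^*\|_*^2\,d\xi .
\end{equation}

\emph{Step 3: the first integral.} Let $\pi_v$ be the spectral measure of $\sqrt{L^\circ}$ in a vector $v$. Since $Ue_0=(\gamma_0-\Theta)e_0$, \eqref{eq:g} bounds the first integral by
\[
2\,\E\iint\frac{|\gamma_0(j\Omega\varpi+jt)-\vartheta(\varpi)|^2}{1+t^2}\,dt\,\pi_{e_0}(d\varpi).
\]
Fix the parameters, $\varpi$ and $t$, and let $\Omega\to\infty$. The separation condition at bus $0$ eventually holds. If $\varpi=\varpi_k^\circ$ with $\mu_{0k}\ge\alpha$, the numerator tends to zero by the derivative bound in Lemma~\ref{lem:interp}. If $\varpi$ is not an eigenfrequency, it tends to zero by the last bound there. By dominated convergence, the upper limit of the first integral is $O(\E\sum_{k:\mu_{0k}<\alpha}\mu_{0k})$. This tends to zero with $\alpha$.

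\emph{Step 4: the second integral.} Write $\Sigma=\Sigma\Pi_{\rm p}+\Pi_{\rm p}\Sigma\Pi_{\rm c}+\Pi_{\rm c}\Sigma_{\rm c}\Pi_{\rm c}$. By taking adjoints, the second term contributes no more than the first.

For covariant $F$ we have $\|F\Pi_{\rm p}\|_*=\|F\Pi_{\rm p}e^{jtL^\circ}\|_*$. Averaging the square over $t$ and using simplicity of the eigenvalues gives $\|F\Pi_{\rm p}\|_*^2=\E\sum_k\mu_{0k}|Fv_k|^2$. With $F=G_1\Sigma G_1^*$ and \eqref{eq:g}, the first term thus contributes at most a constant times
\[
\E\sum_k\mu_{0k}\int\frac{\pi_{\Sigma v_k}(d\varpi)}{1+\Omega^2(\varpi-\varpi_k^\circ)^2}.
\]
This converges to $\E\sum_k\mu_{0k}(v_k^T\Sigma v_k)^2=0$.

For the third term, put $F=G_1\Pi_{\rm c}$. The entries of $\Sigma_{\rm c}$ are centered, independent of each other, and independent of $F$. Using this and then stationarity,
\[
\|F\Sigma_{\rm c}F^*\|_*^2\lesssim\E\sum_i|F_{0i}|^2|Fe_i|^2=\E\sum_i|F_{i0}|^2|Fe_0|^2=\E|Fe_0|^4 .
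\]
Let $\pi^{\rm c}$ be the continuous part of $\pi_{e_0}$. By \eqref{eq:g}, the integral over $\xi$ is at most a constant times
\[
\E\iint\frac{\pi^{\rm c}(d\varpi)\,\pi^{\rm c}(d\varpi')}{1+\Omega^2(\varpi-\varpi')^2},
\]
which tends to zero because $\pi^{\rm c}$ has no atoms. Letting $\Omega\to\infty$ and then $\alpha\to0$ in \eqref{eq:inf} completes the proof.
\end{proof}

\section{Conclusions and Future Work}

In a linearized lossless network with well separated modes and known delays, local inverter control achieves almost the least frequency variance that any controller can. On a fixed network with distinct frequencies and stiff lines, the first order value of communication is given by $n$ single-input regulator problems, and signaling through the grid recovers none of it. The loss per bus is also small when modal overlap and delays are small, and on large stiff random lattices without delay.

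The designs use the modes and the delays, and their order can grow with the number of modes. Control effort is not penalized, and no steady-state power sharing is imposed. Treating these constraints, uncertain delays, and long delays combined with overlapping modes remains future work.

\end{document}
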